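\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\E{\mathbb{E}}
\def\mk{\mathcal{K}}
\def\cO{\mathcal{O}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\T{{\rm T}}

\begin{document}

\title{A single-neuron proof of dimension reduction by weakly correlated synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Huang predicted how correlations among synapses change the dimensionality of activity in a deep random network. Their mean-field calculation treats pairs of pre-activations as jointly Gaussian over the inputs, to an accuracy that the central limit theorem does not supply. Here we give a short proof that never uses the joint law of two pre-activations. Once one shared variable per column of the weight matrix is fixed, the neurons of a layer are independent, and their mean squared covariance is determined by the response of one neuron to two inputs. A single expansion of this response gives the recursions for the correlation strength and the dimensionality. The proof treats binary and continuous synapses together, holds at every fixed depth and weight strength, and includes self-averaging.
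\end{abstract}

\maketitle

\textit{Introduction.}---
The number of directions explored by a population of $N$ neurons is sensitive to very small correlations. Pairwise covariances of order $N^{-1/2}$ already change it by a finite factor. Huang~\cite{Huang} studied this effect in deep networks with independent weights. Zhou and Huang~\cite{ZH} then allowed the weights leaving a neuron to be correlated. They found the scale of synaptic correlation compatible with an extensive dimensionality, and obtained recursions according to which such correlations lower the dimensionality and raise the neural correlations.

Their derivation fixes the weights and averages over the inputs. It assumes that two pre-activations are jointly Gaussian, that off-diagonal covariances have order $N^{-1/2}$, and that gains and sums may be replaced by their disorder averages. The first assumption is the delicate one, since its error must be small compared with $N^{-1/2}$. A related linearization of deep covariance matrices is stated as a conjecture in Ref.~\cite{SDCL}. For recurrent networks, analogous formulas have been derived by the two-site cavity method~\cite{CAL,Clark}. We know of no earlier rigorous proof of the recursions of Ref.~\cite{ZH}.

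We take the averages in the opposite order, building on several known ideas. The participation ratio can be computed from the kernel between inputs~\cite{CMML,Chun}. The infinite-width recursion for this kernel appears in Ref.~\cite{Poole}. Closest in method are the works of Yaida~\cite{Yaida} and Hanin~\cite{Hanin}, who condition on the preceding layer and expand about the limiting kernel, for independent Gaussian weights and fixed inputs. Non-Gaussian weights can be handled by Lindeberg replacement~\cite{Lindeberg}, which is applied to deep networks in Ref.~\cite{GKR}.

What we add is that, for the dimensionality, this expansion has only one surviving term. Subtracting the mean activities removes the others, and the synaptic correlation enters the remaining term through a matrix of rank one. The same term controls the fluctuations between networks, by Hoeffding's variance calculation for sums over pairs~\cite{Hoeffding}. No Gaussian closure, cumulant hierarchy or spectral density is needed.

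\textit{Model.}---
All layers have width $N$, and
\begin{equation}
h_i^{l}=\phi(z_i^l),\qquad z_i^l=\frac{g}{\sqrt N}\sum_kJ_{ik}^lh_k^{l-1}+b_i^l,\qquad \phi=\tanh .
\end{equation}
Here $g>0$, and the biases are independent centered Gaussians of variance $\sigma_b\ge0$. The two weight ensembles of Ref.~\cite{ZH} can be written as
\begin{equation}\label{weights}
J_{ik}=\begin{cases}
\sqrt{\rho}\,\theta_k+\sqrt{1-\rho}\,\eta_{ik}&\text{(continuous)},\\[2pt]
\operatorname{sign}\left(\sqrt{\tau}\,\theta_k+\sqrt{1-\tau}\,\eta_{ik}\right),\quad\tau=\sin(\pi\rho/2)&\text{(binary)},
\end{cases}
\end{equation}
where the $\theta_k$ and $\eta_{ik}$ are independent standard Gaussians, drawn afresh in each layer. The second line is the dichotomized Gaussian~\cite{DG}. In both cases $\E J_{ik}^2=1$ and $\E J_{ik}J_{jk}=\rho$ for $i\ne j$. The synaptic covariance $q$ of Ref.~\cite{ZH} equals $\rho$ for binary weights and $g^2\rho/N$ for continuous ones. We take $\rho=\rho_N\in[0,1]$. Negative correlations of order $N^{-1/2}$ cannot occur, because positivity of the covariance matrix forces $\rho\ge-1/(N-1)$.

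The input $\mathbf h^0$ is a centered Gaussian with covariance $\Lambda=\xi\xi^\T/N$. The $N\times P$ matrix $\xi$ has independent $\mathcal N(0,\sigma^2)$ entries, with $P=\lfloor\alpha N\rfloor$ and $\alpha,\sigma>0$. We count $\xi$ as part of the network, and write $\langle\cdot\rangle$ for the average over inputs in a fixed network. Let $C^l_{ij}=\langle h_i^lh_j^l\rangle-\langle h_i^l\rangle\langle h_j^l\rangle$ be the exact covariance of layer $l$, and put
\begin{equation}
\mk_1^l=\frac1N\sum_iC_{ii}^l,\qquad \mk_2^l=\frac1N\sum_i(C_{ii}^l)^2,\qquad \Sigma^l=\frac1{N^2}\sum_{i\ne j}(C_{ij}^l)^2 .
\end{equation}
The normalized dimensionality is
\begin{equation}\label{dim}
\tilde D^l=\frac{(\tr C^l)^2}{N\tr[(C^l)^2]}=\frac{(\mk_1^l)^2}{N\Sigma^l+\mk_2^l}.
\end{equation}

The limits are described by four numbers per layer, starting from $Q^0=0$, $k_1^0=\alpha\sigma^2$, $k_2^0=\alpha^2\sigma^4$ and $s^0=\alpha\sigma^4$. To pass from $l$ to $l+1$, let $u$ and $x$ be independent standard Gaussians and set
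\begin{equation}\label{field}
Z=\sqrt{\sigma_b+g^2Q^l}\;u+\sqrt{g^2k_1^l}\;x,\qquad
\kappa=\Bigl(\E_u\bigl[(\E_x\phi'(Z))^2\bigr]\Bigr)^2 .
\end{equation}
Then define
\begin{gather}
Q^{l+1}=\E_u\bigl[(\E_x\phi(Z))^2\bigr],\qquad
k_1^{l+1}=\E_u\Var_x\phi(Z),\qquad
k_2^{l+1}=\E_u\bigl[(\Var_x\phi(Z))^2\bigr],\label{moments}\\
s^{l+1}=g^4\kappa\left[s^l+k_2^l+r^2(k_1^l)^2\right].\label{strength}
\end{gather}
Since $\phi'>0$, both $k_1^l$ and $\kappa$ are positive at every layer. Finally, let
\begin{equation}\label{gain}
K=\frac{\Var_x\phi(Z)}{g^2k_1^l},\qquad \gamma_1=\frac{\kappa}{(\E_uK)^2},\qquad\gamma_2=\frac{\E_u[K^2]}{(\E_uK)^2}.
\end{equation}
We suppress the layer index on $\kappa$, $K$, $\gamma_1$ and $\gamma_2$.

\medskip
\noindent\textbf{Theorem.} {\itshape Take either ensemble in Eq.~(\ref{weights}) and let $N\to\infty$. All limits are in probability over the network.

(a) If $\sqrt N\rho\to r<\infty$, then $(\mk_1^l,\mk_2^l,N\Sigma^l)\to(k_1^l,k_2^l,s^l)$ for every fixed $l\ge0$, and
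\begin{equation}\label{main}
\tilde D^{l+1}\to\frac{(k_1^l)^2}{\gamma_1(s^l+k_2^l)+(\gamma_1r^2+\gamma_2)(k_1^l)^2}.
\end{equation}
The coefficients satisfy $0<\gamma_1<1\le\gamma_2$.

(b) If $\sqrt N\rho\to\infty$, then $N\Sigma^1\to\infty$ and $\tilde D^1\to0$.}
\medskip

The proof is in the Supplemental Material. Equations~(\ref{strength}) and~(\ref{main}) are the large-$N$ form of Eqs.~(3)--(6) of Ref.~\cite{ZH}. For binary weights the scaling is $q=r/\sqrt N$. For continuous weights it is $q=g^2r/N^{3/2}$, so the constant called $r$ there is our $g^2r$.

\textit{Results and Discussion.}---
The theorem singles out the scale $\rho\sim N^{-1/2}$. Smaller correlations have no effect in the limit, and larger ones destroy the extensive dimensionality in the first hidden layer. On this scale, the limit $\tilde D_\infty^l$ of $\tilde D^l$ obeys
\begin{equation}\label{affine}
\frac1{\tilde D_\infty^{l+1}}=\gamma_1\left(\frac1{\tilde D_\infty^{l}}+r^2\right)+\gamma_2,\qquad \tilde D_\infty^0=\frac{\alpha}{1+\alpha}.
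\end{equation}
Equation~(\ref{moments}) does not contain $r$, so $\kappa$, $\gamma_1$ and $\gamma_2$ do not depend on it. Induction in Eqs.~(\ref{affine}) and~(\ref{strength}) now gives both effects predicted in Ref.~\cite{ZH}: \emph{at every hidden layer, the limiting dimensionality decreases strictly with $r$, and the limiting correlation strength increases strictly with $r$.} In the affine map $s^l\mapsto s^{l+1}$, only the intercept depends on $r$. A layer expands the dimensionality exactly when $(1-\gamma_1)/\tilde D_\infty^l>\gamma_1r^2+\gamma_2$.

Our statement differs from Ref.~\cite{ZH} in the diagonal gain. There the ratio of output variance to pre-activation variance, called $K_{ii}$, is approximated by $\phi'(\E_xZ)^2$ or by $(\E_x\phi'(Z))^2$. Equation~(\ref{gain}) keeps the ratio itself, which makes Eq.~(\ref{main}) exact for all $g$. By Taylor's formula, both approximations differ from $K$ by at most a constant times $g^2k_1^l$, so the small-$g$ formulas are recovered. The value $\gamma_1=1$ quoted there for $q=0$ belongs to this approximation.

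The origin of the $r^2$ term is visible in the proof. Given the $\theta_k$, all rows of $J$ have the same mean $\mu$, whose entries have size $N^{-1/4}$. Every neuron therefore receives the common signal $g\,\mu\cdot\mathbf h^l/\sqrt N$. Its variance over the inputs is $g^2rk_1^l/\sqrt N$ to leading order. This is negligible for one neuron, but comparable to the covariance of two.

\textit{Summary.}---
The recursions of Zhou and Huang, with the exact diagonal gain, hold for the true covariance of a typical wide network. They follow from the conditional independence of neurons and one expansion for a single neuron. The argument uses the oddness of $\tanh$ to cancel the first-order effect of the common signal. We make no claim for transfer functions without this symmetry, or for depths that grow with the width.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplemental Material}

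\section*{A. Analysis at large width}

Write the input as $\mathbf h^0=\xi y/\sqrt N$, where $y$ is a standard Gaussian vector in $\mathbb R^P$ independent of the network. Let $y^1,\dots,y^4$ be independent copies of $y$; the bracket $\langle\cdot\rangle$ averages over all of them. The letter $c$ denotes constants independent of $N$.

We write $X=\cO(\epsilon_N)$ if $(\E|X|^p)^{1/p}\le c_p\epsilon_N$ for every finite $p\ge1$, uniformly in neuron indices, where $\E$ averages over everything. Such bounds multiply, by H\"older's inequality, and are preserved by conditional averaging. In particular $h_k^l=\cO(1)$: it is bounded for $l\ge1$, and for $l=0$ it is Gaussian given $y$, with variance $\sigma^2|y|^2/N$.

We use three standard facts.

(i) \textit{Independent sums.} For independent centered $X_i$ and $p\ge2$, the Marcinkiewicz--Zygmund inequality~\cite{MZ} gives $\E|\sum_{i\le N}X_i|^p\le c_pN^{p/2-1}\sum_i\E|X_i|^p$. Hence a sum of $N$ conditionally independent $\cO(\epsilon_N)$ terms differs from its conditional mean by $\cO(\sqrt N\epsilon_N)$.

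(ii) \textit{Bilinear forms.} Let $(X_k,Y_k)$ be independent centered pairs with $\E X_k^4,\E Y_k^4\le m$, and let $A$ be a fixed symmetric matrix. Then $\Var(X^\T AY)\le2m\tr A^2$. Indeed, the variables $X_kY_k$ and $X_jY_k+X_kY_j$ ($j<k$) are pairwise uncorrelated, with variances at most $m$ and $4m$.

(iii) \textit{Gaussian interpolation}~\cite{Price}. Let $G_V$ be a centered Gaussian vector with covariance $V$, and let $V_t=(1-t)V_0+tV_1$. For smooth $F$ with bounded derivatives,
\[
\frac{d}{dt}\E F(G_{V_t})=\frac12\sum_{a,b}(V_1-V_0)_{ab}\,\E\,\partial_a\partial_bF(G_{V_t}).
\]

Suppose that $\sqrt N\rho\to r<\infty$. We prove by induction on $l$ that
\begin{equation}\label{IH}
\frac1N\,\mathbf h^l(y^a)\cdot\mathbf h^l(y^b)=Q^l+k_1^l\delta_{ab}+\cO(N^{-1/2}),\qquad
(\mk_1^l,\mk_2^l,N\Sigma^l)\to(k_1^l,k_2^l,s^l).
\end{equation}
The case $l=0$ is checked in Sec.~B. Assume Eq.~(\ref{IH}) at layer $l$.

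\subsection*{1. Expansion for one neuron}

Let $\E'$ average over the variables $\eta_{ik}$ and $b_i$ of layer $l+1$, with everything else fixed. Under $\E'$ the neurons of that layer, viewed as functions of $y$, are independent and identically distributed. The weights $J_{ik}$ are also independent under $\E'$, with means $\mu_k$ and variances $v_k$ given by
\[
\mu_k=\sqrt\rho\,\theta_k,\quad v_k=1-\rho\quad\text{(continuous)};\qquad
\mu_k=\operatorname{erf}\Bigl(\theta_k\sqrt{\tfrac{\tau}{2(1-\tau)}}\Bigr),\quad v_k=1-\mu_k^2\quad\text{(binary)}.
\]
The $\mu_k$ are centered, and independent of each other, of the lower layers and of the inputs. We have $\E\mu_k^2=\E J_{1k}J_{2k}$, and $|\mu_k|\le c\sqrt\rho\,|\theta_k|$ for large $N$. Thus in both ensembles
\begin{equation}\label{mu}
\E\mu_k^2=\E(1-v_k)=\rho,\qquad\mu_k=\cO(N^{-1/4}),\qquad 0\le1-v_k=\cO(N^{-1/2}).
\end{equation}

Let $z_a=z_i^{l+1}(y^a)$ be the pre-activations of one neuron. By (i), Eq.~(\ref{mu}) and Eq.~(\ref{IH}), their mean and covariance under $\E'$ are
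\begin{equation}\label{nuV}
\begin{aligned}
\nu_a&=\frac g{\sqrt N}\sum_k\mu_kh_k^l(y^a)=\cO(N^{-1/4}),\\
V_{ab}&=\sigma_b+\frac{g^2}N\sum_kv_kh_k^l(y^a)h_k^l(y^b)=V^*_{ab}+\cO(N^{-1/2}),
\end{aligned}
\end{equation}
where $V^*_{ab}=\sigma_b+g^2Q^l+g^2k_1^l\delta_{ab}$. This is the covariance of the vector $\mathbf Z=(Z_a)$ obtained from Eq.~(\ref{field}) with a common $u$ and independent $x_a$.

\medskip
\noindent\textbf{Lemma.} {\itshape Let $F$ be smooth and bounded, with bounded derivatives and $F(-\mathbf z)=F(\mathbf z)$. Then}
\begin{equation}\label{expand}
\E'F(\mathbf z)=\E F(\mathbf Z)+\frac12\sum_{a,b}\bigl(\E'[z_az_b]-V_{ab}^*\bigr)\,\E\,\partial_a\partial_bF(\mathbf Z)+\cO(N^{-3/4}).
\end{equation}

\noindent\textit{Proof.} For continuous weights, $\E'F(\mathbf z)=\E_GF(\nu+G_V)$ exactly, where $\E_G$ averages over the Gaussian vector at fixed $\nu$ and $V$.

For binary weights, replace the $J_{ik}$ one at a time by independent $\mathcal N(\mu_k,v_k)$ variables. The $k$th weight multiplies the vector $e_k=(gh_k^l(y^a)/\sqrt N)_a=\cO(N^{-1/2})$. Expand $F$ to third order in $(J_{ik}-\mu_k)e_k$. The first two moments match those of the replacement. The third central moment of $J_{ik}$ is $-2\mu_kv_k$, and the fourth is at most $16$. The total change is therefore at most
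\[
c\sum_k\bigl(|\mu_k||e_k|^3+|e_k|^4\bigr)=\cO(N^{-3/4}).
\]

In both cases it remains to expand $\E_GF(\nu+G_V)$. This function is even in $\nu$, so it equals
\[
\E_GF(G_V)+\frac12\sum_{a,b}\nu_a\nu_b\,\E_G\,\partial_a\partial_bF(G_V)
\]
up to $c|\nu|^4$. Use (iii) to expand about $V^*$, to first order in the first term and to zeroth order in the second. The error is at most $c(|V-V^*|^2+|\nu|^2|V-V^*|)$. All these errors are $\cO(N^{-1})$ by Eq.~(\ref{nuV}). Since $V_{ab}+\nu_a\nu_b=\E'[z_az_b]$, Eq.~(\ref{expand}) follows.\hfill$\square$

\subsection*{2. Recursion for the activity moments}

By Eq.~(\ref{nuV}), the sum in Eq.~(\ref{expand}) is $\cO(N^{-1/2})$. Applying (i) to the $N$ neurons gives
\[
\frac1N\sum_iF(\mathbf z_i)=\E F(\mathbf Z)+\cO(N^{-1/2}).
\]
The choice $F=\phi(z_a)\phi(z_b)$ proves the first part of Eq.~(\ref{IH}) at layer $l+1$. Next take
\[
F=\tfrac12[\phi(z_1)-\phi(z_2)]^2\qquad\text{and}\qquad F=\tfrac14[\phi(z_1)-\phi(z_2)]^2[\phi(z_3)-\phi(z_4)]^2 .
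\]
For these, $\langle F(\mathbf z_i)\rangle$ equals $C_{ii}^{l+1}$ and $(C_{ii}^{l+1})^2$, while $\E F(\mathbf Z)$ equals $k_1^{l+1}$ and $k_2^{l+1}$. Hence $\mk_1^{l+1}\to k_1^{l+1}$ and $\mk_2^{l+1}\to k_2^{l+1}$. All three choices of $F$ are even because $\phi$ is odd.

\subsection*{3. Recursion for the correlation strength}

Put $\mathbf f^l=\mathbf h^l-\langle\mathbf h^l\rangle$, and define the kernel of one neuron by
\[
M(y^1,y^2)=\E'\bigl[f_i^{l+1}(y^1)f_i^{l+1}(y^2)\bigr],\qquad\|M\|^2=\langle M^2\rangle .
\]
For $i\ne j$, the independence of the two neurons gives the exact identity
\begin{equation}\label{dual}
\E'\bigl[(C_{ij}^{l+1})^2\bigr]=\E'\bigl\langle f_i^{l+1}(y^1)f_j^{l+1}(y^1)f_i^{l+1}(y^2)f_j^{l+1}(y^2)\bigr\rangle=\|M\|^2 .
\end{equation}

\textit{The mean.} Take $F=\phi(z_1)\phi(z_2)$ in Eq.~(\ref{expand}), so that $\E\,\partial_1\partial_2F(\mathbf Z)=\sqrt\kappa$. Center both sides in $y^1$, by subtracting the average over $y^1$, and then center them in $y^2$. The left side becomes $M$. On the right, every term depending on at most one input disappears. Apart from the remainder, this leaves only the term containing
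\[
\E'[z_1z_2]=\sigma_b+\frac{g^2}N\,\mathbf h^l(y^1)^\T B\,\mathbf h^l(y^2),\qquad B=\operatorname{diag}(v)+\mu\mu^\T .
\]
Therefore
\begin{equation}\label{M}
M=\frac{g^2\sqrt\kappa}N\,\mathbf f^l(y^1)^\T B\,\mathbf f^l(y^2)+\cO(N^{-3/4}).
\end{equation}
With $C=C^l$, the bilinear form here has squared norm $\tr(BCBC)$, and
\begin{equation}\label{trace}
\frac1N\tr(BCBC)=\frac1N\sum_{j,k}v_jv_kC_{jk}^2+\frac2N\sum_kv_k(C\mu)_k^2+\left(\frac{\mu^\T C\mu}{\sqrt N}\right)^2 .
\end{equation}
Let $S=N^{-1}\tr C^2$, which tends to $s^l+k_2^l$ by Eq.~(\ref{IH}). Condition on $C$, which is independent of $\mu$ and $v$, and use Eq.~(\ref{mu}).
\begin{itemize}
\item The first term falls short of $S$ by a nonnegative amount of mean at most $2\rho S$, because $1-v_jv_k\le(1-v_j)+(1-v_k)$.
\item The second term is nonnegative, with mean at most $2\rho S$.
\item The variable $\mu^\T C\mu/\sqrt N$ has mean $\sqrt N\rho\,\mk_1^l\to rk_1^l$. By (ii), its variance is at most $cS/N$.
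\end{itemize}
By the Markov and Chebyshev inequalities, Eq.~(\ref{trace}) tends to $s^l+k_2^l+r^2(k_1^l)^2$. The remainder in Eq.~(\ref{M}) changes $\sqrt N\|M\|$ by $\cO(N^{-1/4})$. With Eqs.~(\ref{dual}) and~(\ref{strength}), we obtain
\begin{equation}\label{mean}
\E'[N\Sigma^{l+1}]=(N-1)\|M\|^2\to s^{l+1}.
\end{equation}

\textit{Self-averaging.} In this paragraph $C$ and $f$ refer to layer $l+1$. In $N\Sigma^{l+1}=\frac2N\sum_{i<j}C_{ij}^2$, terms with disjoint index pairs are independent under $\E'$. Counting equal and overlapping pairs bounds the variance under $\E'$ by
\[
2\,\E'[C_{12}^4]+4N\,\E'[C_{12}^2C_{13}^2].
\]
Since $|C_{12}|\le1$, we have $\E'[C_{12}^4]\le\|M\|^2$. The average of $C_{12}^2$ over neuron $2$ alone is $H=\langle f_1(y^1)f_1(y^2)M\rangle$. It is nonnegative, and the Cauchy--Schwarz inequality gives $H\le C_{11}\|M\|\le\|M\|$. Hence
\[
\E'[C_{12}^2C_{13}^2]=\E'[H^2]\le\|M\|\,\E'H=\|M\|^3 .
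\]
The variance is thus at most $2\|M\|^2+4N\|M\|^3$, which tends to zero by Eq.~(\ref{mean}). Chebyshev's inequality gives $N\Sigma^{l+1}\to s^{l+1}$. This completes the induction step.

\subsection*{4. Recursion for the dimensionality}

By definition, $k_1^{l+1}=g^2k_1^l\,\E_uK$ and $k_2^{l+1}=g^4(k_1^l)^2\,\E_u[K^2]$. Substituting these and Eq.~(\ref{strength}) into the limit of Eq.~(\ref{dim}) gives Eq.~(\ref{main}).

\section*{B. Statistics of the input layer}

Given the $y^a$, the products $h_k^0(y^a)h_k^0(y^b)$ are independent over $k$, with mean $\sigma^2y^a\cdot y^b/N$. By (i), this mean is $\alpha\sigma^2\delta_{ab}+\cO(N^{-1/2})$. A second use of (i) gives the first part of Eq.~(\ref{IH}) at $l=0$.

Fact (i) also gives $C^0_{ij}=\Lambda_{ij}=\alpha\sigma^2\delta_{ij}+\cO(N^{-1/2})$, so $\mk_1^0\to k_1^0$ and $\mk_2^0\to k_2^0$. In $N\Sigma^0=N^{-2}\sum_{i\ne j}N\Lambda_{ij}^2$, each summand is $\cO(1)$ with mean $P\sigma^4/N$, and summands with disjoint index pairs are independent. The variance is at most $c/N$, so $N\Sigma^0\to\alpha\sigma^4=s^0$.

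\section*{C. Proof of $\gamma_1<1\le\gamma_2$}

Gaussian integration by parts gives $\operatorname{Cov}_x(x,\phi(Z))=\sqrt{g^2k_1^l}\,\E_x\phi'(Z)$. The Cauchy--Schwarz inequality then yields $(\E_x\phi'(Z))^2<K$, strictly because $\phi$ is not affine. Averaging over $u$ gives $\sqrt\kappa<\E_uK$, that is, $\gamma_1<1$. Jensen's inequality gives $\gamma_2\ge1$. Part (a) is proved.

\section*{D. Stronger synaptic correlations}

Suppose that $\sqrt N\rho\to\infty$. In a fixed network, the first-layer pre-activations are exactly Gaussian, with mean $\mathbf b$ and covariance $\Delta=g^2J\Lambda J^\T/N$. Given $\Lambda$, the entry $\Delta_{ii}$ has mean $g^2\mk_1^0$, so it is bounded in probability. The variable $\sqrt N\Delta_{12}$ has conditional mean $g^2\sqrt N\rho\,\mk_1^0$, and by (ii) its conditional variance is at most $cN^{-1}\tr\Lambda^2$. Section~B therefore gives $\sqrt N\Delta_{12}\to\infty$.

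Apply (iii) to $\phi(z_1^1)\phi(z_2^1)$, moving the off-diagonal covariance from $0$ to $\Delta_{12}$ with the marginals fixed. Writing $\E_t$ for the interpolating average,
\[
|C_{12}^1|=|\Delta_{12}|\int_0^1\E_t\bigl[\phi'(z_1^1)\phi'(z_2^1)\bigr]dt\ \ge\ |\Delta_{12}|\exp\Bigl[-2\sum_{i=1,2}\bigl(|b_i|+\sqrt{\Delta_{ii}}\bigr)\Bigr],
\]
by $\phi'(z)\ge e^{-2|z|}$ and Jensen's inequality. The exponent is bounded in probability, so $N(C_{12}^1)^2\to\infty$.

All pairs of neurons have the same law. For any fixed $T$, the expected fraction of pairs with $N(C_{ij}^1)^2\le T$ thus tends to zero. With probability tending to one, at least half of the pairs exceed $T$, and then $N\Sigma^1\ge T(N-1)/(2N)$. Hence $N\Sigma^1\to\infty$. Since $\mk_1^1\le1$, Eq.~(\ref{dim}) gives $\tilde D^1\to0$. Part (b) is proved.

\end{document}
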